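# A Kraft Inequality for Online Learning of Rankings: Request Sizes versus Random Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online learning of rankings under the Generalized Min-Sum Set Cover objective. Known deterministic learners lose a factor proportional to the *largest* request, whereas randomized learners lose a constant. We ask for which functions $f$ a learner can lose only $f(s)$ on requests of size $s$, for all $s$ at once, and how this depends on its supply of random bits. For deterministic learners the answer is a Kraft inequality: $\sum_s 1/f(s)\le 1/2$ is sufficient and $\sum_s 1/f(s)\le 1$ is necessary. For any number of bits, the same inequality applied to an explicit transform of $f$ is necessary and sufficient up to constants. In particular, with $n$ items and requests of size at most $r\le n^{1-\eta}$, a constant regret ratio takes $\log r+\log\log r+\log\log n\pm O(1)$ bits in total as $r$ grows. In polynomial time, $\log\log n+O_\epsilon(\log r)$ bits give ratio $4+\epsilon$ for Min-Sum Set Cover.

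## 1 Introduction

A service that displays a list of products or articles must fix their order before it knows what the next user wants. Users also differ in how selective they are. One is looking for a particular item, while another would accept any of several hundred.

*Generalized Min-Sum Set Cover* (GMSSC) [AGY09] models a user as a request $R\subseteq[n]$ with a covering requirement $K(R)\in\{1,\dots,|R|\}$. Under a ranking $\pi$, the request costs
$$\mathrm{cost}(\pi,R)=\text{the position in }\pi\text{ of the }K(R)\text{-th item of }R .$$
The case $K\equiv1$ is *Min-Sum Set Cover* (MSSC). It is NP-hard to approximate within $4-\epsilon$ [FLT04].

**Online Learning with Little Randomness.** In round $t$, a learner commits to a ranking, sees a request $R_t$ and pays its cost. It has *$\alpha$-regret* if its total cost over $T$ rounds is at most $\alpha$ times that of the best fixed ranking, plus $o(T)$. Fotakis, Lianeas, Piliouras and Skoulakis [FLPS20] gave two kinds of polynomial-time learners. Their randomized ones have constant regret. Their deterministic one, for MSSC, has regret arbitrarily close to $2\max_t|R_t|$.

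In the deterministic guarantee, large requests raise the factor charged to all the others. The known lower bound [FKKSV20] uses requests of a single size, so it does not say whether this is needed. Nor does it say how much randomness removes the dependence on size.

**Question 1.** *For which functions $f$ can a learner guarantee, for every ranking $\pi$, a total cost of at most $\sum_t f(|R_t|)\,\mathrm{cost}(\pi,R_t)+o(T)$? How does the answer depend on the number of random bits it uses?*

Each size $s$ on its own admits the deterministic factor $2s$, so one might guess that $f(s)=O(s)$ is attainable. This is false, because different sizes compete for the same positions.

**Our Approach and Techniques.** Following [FLPS20], we run gradient descent over doubly stochastic matrices. A learner with $b$ bits then has to round a matrix to $m=2^b$ rankings whose average cost is good for every request.

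For small $m$, we partition the items greedily into blocks of different sizes and schedule the blocks as jobs on one machine. For large $m$, we merge samples taken from prefixes of all lengths. A Kraft sum measures the space that the merge needs. The lower bounds build disjoint groups of items, each of which forces the learner to reserve part of the same prefix.

**Our Results.** For GMSSC the relevant notion of size is the *width* $w(R)=|R|-K(R)+1$, which equals $|R|$ for MSSC. For a nondecreasing $f:[r]\to[1,\infty)$ and $x\ge0$, put
$$\mathrm{Kr}(f)=\sum_{s=1}^r\frac1{f(s)},\qquad f_x(j)=\min_{j\le s\le r}f(s)\Big(1+\frac{xj}{s}\Big).\tag{1}$$

**Main Theorem** (Theorems 2 and 5). *Fix $\eta\in(0,1)$ and let $r\le n^{1-\eta}$. For learners that pick one of $m$ deterministic algorithms at random, the least $\alpha\ge1$ for which the factors $\alpha f$ are attainable is*
$$\Theta_\eta\big(1+\mathrm{Kr}(f_x)\big),\qquad x=m/\log n .$$
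*This holds for both MSSC and GMSSC.*

In particular, the optimal regret ratio for widths up to $r$ is $\Theta_\eta(1+r\ln(1+x)/x)$. For small $m$ we also obtain sharp constants. The table lists consequences for MSSC, with new bounds in bold. Its first three rows take $r$ fixed and $n\to\infty$.

| Random bits | Guarantee | Upper bound | Lower bound |
|---|---|---|---|
| none | ratio | $2r$ [FKKSV20, FLPS20] | $r+1$ [FKKSV20] |
| none | $C$ in $f(s)=Cs$ | $\boldsymbol{H_r+\ln4}$ | $\boldsymbol{H_r}$ |
| $b\le\log\log n-\omega(1)$ | ratio | $\boldsymbol{(1+2^{-b})r}$ | $\boldsymbol r$ |
| $\log(x\log n)$ | ratio | $\boldsymbol{O(1+r\ln(1+x)/x)}$ | **matching** |
| $\log\log n+O_\epsilon(\log 2r)$ | ratio in polynomial time | $\boldsymbol{4+\epsilon}$ | $4$ for unbounded $r$ [FLT04] |

Here $H_r$ is the harmonic number. The learners in the fourth row use exhaustive search. The others run in polynomial time at the loss of a factor $1+\epsilon$.

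**Related Work.** The closest results are the greedy rounding with equal blocks of [FKKSV20] and its efficient version in [FLPS20]. Our Algorithm 1 generalizes them. Later work on online MSSC with moving costs [BM23, BBT23] also measures performance by the largest request.

With unlimited randomness, Gergatsouli and Tzamos [GT22] obtain ratio 4 for MSSC. The approximation ratio of GMSSC has been lowered to 4.642 [BBFT21], to 4.509 [BZ26] and to 4 [SXZ26]. The last algorithm is deterministic, but it knows the requests in advance.

Online algorithms with a fixed supply of random bits go back to [RWS94]; see [CM24] for metrical task systems. A $\log\log n$ threshold is known for beating deterministic online matching [PB19, BNW23]. In prediction with expert advice, Kraft-type conditions distribute *additive* regret among experts (see [K13]). We know of no earlier characterization of size-dependent ratios for rankings, or of their dependence on randomness. Borrowed techniques are credited where they are used.

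## 2 Definitions and Notation

Throughout, $n\ge2$, $r\le n$, and $\log$ is in base 2. We write $\pi(e)$ for the position of item $e$. A set *covers* $R$ if it contains $K(R)$ items of $R$. To *interleave* $k$ rankings, we take an item from each in turn and skip repetitions. The resulting cost is at most $k$ times the least of their costs. As in [FLPS20], running times ignore numerical precision.

**Definition 1.** An *$m$-seed learner* consists of $m$ deterministic online algorithms, one of which is chosen uniformly at the start. Let $\sigma_i^t$ be the ranking of algorithm $i$ in round $t$. A *profile* is a nondecreasing $f:[r]\to[1,\infty)$. The learner has *$f$-regret* if, uniformly over rankings $\pi$ and sequences of requests of width at most $r$,
$$\frac1m\sum_{i=1}^m\sum_{t=1}^T\mathrm{cost}(\sigma_i^t,R_t)\le\sum_{t=1}^Tf(w(R_t))\,\mathrm{cost}(\pi,R_t)+o(T).$$

Thus $b$ random bits correspond to $m=2^b$. The function $f_x$ in (1) is again a profile. Our sharp constants use a refinement of the Kraft sum.

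**Definition 2.** Let $D$ be the greatest convex minorant of $s\mapsto sf(s)$ on $\{0,\dots,r\}$, where the value at $0$ is $0$. Its slopes $d_s=D(s)-D(s-1)$ are positive and nondecreasing. Set $W(f)=\sum_{s=1}^r1/d_s$.

**Lemma 1.** $\mathrm{Kr}(f)/2\le W(f)\le\mathrm{Kr}(f)$.

**Example 1.** For $f\equiv\alpha$, both sums equal $r/\alpha$. For $f(s)=Cs$, we have $\mathrm{Kr}(f)=H_r/C$ and $d_s=C(2s-1)$. Hence $2W(f)=(2H_{2r}-H_r)/C\le(H_r+\ln4)/C$.

## 3 Reducing Learning to Rounding

For a doubly stochastic matrix $A$, let $a_e(i)=\sum_{j\le\min(i,n)}A_{ej}$ and $a_B(i)=\sum_{e\in B}a_e(i)$. We use the knapsack-cover relaxation of [BGK10], which is called $\mathrm{SW}_R$ in [FLPS20]:
$$\Phi_R(A)=\sum_{i=0}^{n-1}\ \max_{M\subseteq R,\ |M|<K(R)}\Big(1-\frac{a_{R\setminus M}(i)}{K(R)-|M|}\Big)_+.\tag{2}$$
It lies in $[1,n]$. For a set $B$ with requirement one it becomes $\varphi(B)=\sum_{i=0}^{n-1}(1-a_B(i))_+$. Taking $M=R\setminus B$ in (2) gives
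$$\varphi(B)\le\Phi_R(A)\qquad\text{whenever }B\subseteq R\text{ and }|B|=w(R).\tag{3}$$

The first of the next two lemmas is the framework of [FLPS20] with weighted losses. The second is its converse.

**Lemma 2.** *Suppose every $A$ can be mapped to rankings $\sigma_1,\dots,\sigma_m$ such that*
$$\frac1m\sum_i\mathrm{cost}(\sigma_i,R)\le f(w(R))\,\Phi_R(A)$$
*for all admissible requests $R$. Then some $m$-seed learner has $f$-regret, with additive term $O(n^{3.5}\sqrt T)$. It runs in polynomial time if the map does.*

**Lemma 3.** *Suppose an $m$-seed learner has $f$-regret for MSSC. Then for every distribution $\mu$ on rankings there are $\sigma_1,\dots,\sigma_m$ such that, whenever $1\le|R|\le r$,*
$$\frac1m\sum_i\mathrm{cost}(\sigma_i,R)\le f(|R|)\,\mathbb E_{\pi\sim\mu}\mathrm{cost}(\pi,R).$$

## 4 Converting Doubly Stochastic Matrices to Few Rankings

We describe the rounding schemes here and analyze them in Appendix B. The first lets blocks of all sizes compete for the next positions.

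> **Algorithm 1: Greedy blocks of varying size**
>
> **Input:** a matrix $A$, a profile $f$, and $\epsilon\ge0$.
> 1. Among the sets $B$ of unplaced items with $1\le|B|\le r$, find one that minimizes $f(|B|)\varphi(B)$ within a factor $1+\epsilon$.
> 2. Append $B$ to the ranking.
> 3. Repeat until every item is placed.

For each size $s$, the scheme of [FLPS20, Appendix B.5] minimizes $\varphi$ over the $s$-subsets of a given set within $1+\epsilon$, in time $\mathrm{poly}(n,1/\epsilon)$. Trying all sizes implements Step 1.

**Theorem 1.**

1. *The output $\sigma$ of Algorithm 1 satisfies, for every request of width at most $r$,*
$$\mathrm{cost}(\sigma,R)\le2(1+\epsilon)\,W(f)\,f(w(R))\,\Phi_R(A).$$
2. *In time $\mathrm{poly}(n,m)$, its blocks can be reordered into $m$ rankings such that, for every MSSC request of size at most $r$,*
$$\frac1m\sum_i\mathrm{cost}(\sigma_i,R)\le\Big(1+\frac1m\Big)(1+\epsilon)\,W(f)\,f(|R|)\,\Phi_R(A).$$

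By Lemmas 1 and 2, the condition $\mathrm{Kr}(f)\le1/2$ gives a deterministic learner with $f$-regret for GMSSC, and a polynomial-time one with $(1+\epsilon)f$-regret. For instance, $f(s)=4s\log^2(2s)$ works with no bound on the width. For MSSC with $m$ seeds, $W(f)\le m/(m+1)$ suffices.

To exploit many seeds, we sample from the matrix. A *scale* is a power of two $c$ with $2\le c<4n$. Let $L_c=\{e:a_e(c)\ge1/4\}$, so that $|L_c|\le4c$.

> **Algorithm 2: Merging samples from all scales**
>
> **Input:** a matrix $A$, a profile $f$, and $x=m/\log n$.
> 1. For each scale $c$ and each $j\ge1$, let $Z_{c,j}$ consist of $L_c$ and $8c$ independent draws, with probabilities proportional to $a_e(c)$.
> 2. Put $h(j)=\min\{j^2,f_x(j)\}$ for $j\le r$, and $h(j)=j^2$ for $j>r$.
> 3. List the sets $Z_{c,j}$ by increasing $c\,h(j)$, skipping repetitions. Place unlisted items last.
> 4. Interleave this ranking with the output of Algorithm 1 for $f_x$ and $\epsilon=0$.

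**Theorem 2.** *There is an absolute constant $C$ with the following property. If $\mathrm{Kr}(f_x)\le1$, then with positive probability $m$ independent runs of Algorithm 2 satisfy the inequality of Lemma 2 for the profile $Cf$ and all requests of width at most $r$. Hence some $m$-seed learner has $Cf$-regret for GMSSC.*

The learner finds suitable rankings by deterministic exhaustive search. With $O(\log 2r)$ further bits, constant regret is attainable efficiently.

**Theorem 3.** *There are polynomial-time learners with*

1. *$O(1)$-regret for GMSSC, using $\log\log n+O(\log2r)$ random bits in total;*
2. *$(4+\epsilon)$-regret for MSSC, for any fixed $\epsilon>0$, using $\log\log n+O_\epsilon(\log2r)$ random bits in total.*

## 5 Showing that the Kraft Conditions Are Necessary

The lower bounds hold for MSSC, and hence for GMSSC, with no restriction on running time. They are proved in Appendix C.

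**Theorem 4.** *Fix $r$ and a profile $f$.*

1. *If $\mathrm{Kr}(f)>1$, then for all large $n$ no deterministic learner has $f$-regret.*
2. *If $W(f)>1$, there is $\gamma>0$ such that for all large $n$ no learner with at most $\gamma\log n$ seeds has $f$-regret.*

Neither constant in the deterministic Kraft conditions can be improved. For the constant $1/2$, take $r=1$, where the ratio must approach 2 [FKKSV20]. For the constant $1$, the profile $(H_r+\ln4)s$ is attainable by Example 1, and its Kraft sum tends to 1.

When $m\to\infty$ and $m=o(\log n)$, Theorems 1 and 4 locate the threshold for MSSC exactly at $W(f)=1$. The next theorem covers every $m$.

**Theorem 5.** *For every $\eta\in(0,1)$ there is $C_\eta$ such that the following holds. If $r\le n^{1-\eta}$ and an $m$-seed learner has $f$-regret, then $\mathrm{Kr}(f_x)\le C_\eta$ for $x=m/\log n$.*

Since $(\alpha f)_x=\alpha f_x$, Theorems 2 and 5 give the Main Theorem. For $f\equiv1$, the sum $\mathrm{Kr}(f_x)=\sum_{j\le r}(1+xj/r)^{-1}$ is within 1 of $r\ln(1+x)/x$. For $f(s)=s$, we have $f_x(j)=(1+x)j$. This gives the following.

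**Corollary 1.** *Let $r\le n^{1-\eta}$ and $m=x\log n$.*

1. *The optimal regret ratio is $\Theta_\eta(1+r\ln(1+x)/x)$. As $r\to\infty$, any sufficiently large constant ratio therefore takes $\Theta(r\log r\log n)$ seeds.*
2. *The least $C\ge1$ for which $f(s)=Cs$ is attainable is $\Theta_\eta(1+H_r/(1+x))$.*

## 6 Conclusion

Requests of different widths draw on one budget, measured by a Kraft sum. For fixed $r$ and large $n$, having $o(\log n)$ seeds improves the attainable profiles by at most a factor of two. Beyond that point, the transform $f_x$ describes the gain up to constants. We leave open whether the whole trade-off of Theorem 2 can be attained in polynomial time.

## A Omitted Proofs of Sections 2 and 3

**Proof of Lemma 1.** Write $W=W(f)$, $b_s=d_s^{-2}$ and $b_{r+1}=0$. If $b_s>b_{s+1}$, then $s$ is a breakpoint or the right endpoint of $D$, so $D(s)=sf(s)$. Summation by parts gives
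$$\sum_s sf(s)(b_s-b_{s+1})=\sum_sD(s)(b_s-b_{s+1})=\sum_sd_sb_s=W.\tag{4}$$
Since $sf(s)\ge f(1)+\dots+f(s)$, the left side is at least $\sum_sf(s)/d_s^2$. By Cauchy–Schwarz this is at least $W^2/\mathrm{Kr}(f)$. Hence $W\le\mathrm{Kr}(f)$.

The other bound is the classical Hardy–Knopp inequality for harmonic means. By Cauchy–Schwarz,
$$\frac1{f(s)}\le\frac s{D(s)}\le\frac4{s(s+1)^2}\sum_{k\le s}\frac{k^2}{d_k}\le2\Big(\frac1{s^2}-\frac1{(s+1)^2}\Big)\sum_{k\le s}\frac{k^2}{d_k}.$$
Summing over $s$ gives $\mathrm{Kr}(f)\le2W$. ∎

**Proof of Lemma 2.** The function $\Phi_R$ is a sum of maxima of affine functions, so it is convex. For given $i$ and $|M|$, the best $M$ consists of the items with the largest $a_e(i)$. Sorting therefore finds a subgradient, and its entries lie in $[-n,0]$.

At a permutation matrix, term $i$ of (2) is 0 if the first $i$ items cover $R$. Otherwise it is 1, as we see by letting $M$ be the items of $R$ among them. So $\Phi_R$ equals the cost on permutation matrices.

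Run Online Projected Gradient Descent on the losses $\min\{f(w(R_t)),n\}\,\Phi_{R_t}$. Subgradients have norm at most $n^3$, and the domain has diameter at most $2\sqrt n$. The additive regret is thus $O(n^{3.5}\sqrt T)$ [Z03].

The iterates do not depend on the seed. Algorithm $i$ plays the $i$-th ranking obtained from the current iterate. The average cost is at most the loss, by the hypothesis and because every cost is at most $n\le n\Phi_{R_t}$. ∎

**Proof of Lemma 3.** Suppose that every $m$-tuple of rankings violates the inequality for some $R$. There are finitely many tuples, so each has a violation of at least some fixed $\delta>0$. The adversary simulates all $m$ algorithms and always issues such a request. The resulting sequence does not depend on the seed.

The learner pays at least $\delta T+\mathbb E_{\pi\sim\mu}\sum_tf(|R_t|)\,\mathrm{cost}(\pi,R_t)$. Some $\pi$ attains at most the expectation, which contradicts $f$-regret. ∎

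## B Omitted Proofs of Section 4

### B.1 Proof of Theorem 1

Let $B_1,B_2,\dots$ be the blocks in greedy order. Put $p_j=|B_j|$, $y_j=f(p_j)\varphi(B_j)$, $p(S)=\sum_{j\in S}p_j$ and $W=W(f)$. We first show that $Wy$ satisfies Queyranne's inequalities [Q93] for the completion times of jobs with lengths $p_j$.

**Lemma 4.** *For every set $S$ of blocks,*
$$W\sum_{j\in S}p_jy_j\ge\frac12p(S)^2+\frac12\sum_{j\in S}p_j^2 .$$

*Proof.* The first $i$ columns of $A$ have total mass $i$. So the values of $\varphi$ on any $N$ disjoint nonempty sets sum to at least $\sum_{i\ge0}(N-i)_+=N(N+1)/2$. Let $N_k$ count the $j\in S$ with $p_j\ge k$. Then
$$\sum_{j\in S}p_jy_j\ge\sum_{j\in S}D(p_j)\varphi(B_j)=\sum_kd_k\sum_{j\in S:\,p_j\ge k}\varphi(B_j)\ge\frac12\sum_kd_kN_k^2+\frac12\sum_{j\in S}D(p_j).$$
Since $\sum_kN_k=p(S)$, Cauchy–Schwarz gives $\sum_kd_kN_k^2\ge p(S)^2/W$. It also gives $D(p_j)\ge p_j^2/W$. ∎

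*Part 1.* Let $B$ consist of the last $w(R)$ items of $R$ in $\sigma$. The first of them is the $K(R)$-th item of $R$. Suppose it lies in $B_\ell$. The set $B$ was a candidate in each of the first $\ell$ iterations, so (3) gives
$$y_j\le Y:=(1+\epsilon)f(w(R))\,\Phi_R(A)\qquad\text{for }j\le\ell .$$
Lemma 4 with $S=[\ell]$ gives $p(S)^2/2\le WYp(S)$. Thus $\mathrm{cost}(\sigma,R)\le p(S)\le2WY$.

*Part 2.* Let $Q$ be the set of vectors $v$ with $\sum_{j\in S}p_jv_j\ge p(S)^2/2$ for all $S$. The next lemma is a weighted analogue of the greedy Borda manipulation of [ZPR09], which needs at most one extra voter.

**Lemma 5.** *Let $k\ge1$ and $v\in(k+1)Q$. Renumber the blocks so that $v$ is nondecreasing, and let $z_j=\sum_{i<j}p_i+p_j/2$ be their midpoints. Then $v-z\in kQ$.*

*Proof.* We must show that
$$F(S)=\sum_{j\in S}p_j(v_j-z_j)-\frac k2p(S)^2$$
is nonnegative. For a prefix $S$ we have $\sum_{j\in S}p_jz_j=p(S)^2/2$, so $F(S)\ge0$.

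Let $S$ be an inclusion-maximal minimizer of $F$. If it is not a prefix, choose $i\notin S$ with $i+1\in S$, and put $P=p_1+\dots+p_i$. The inequality $F(S)\le F(S\setminus\{i+1\})$ reads
$$v_{i+1}\le P+kp(S)-(k-1)p_{i+1}/2 .$$
Hence $v_i\le P+kp(S)$, and
$$F(S\cup\{i\})-F(S)=p_i\big(v_i-P-kp(S)-(k-1)p_i/2\big)\le0 .$$
This contradicts maximality. ∎

By Lemma 4, $Wy-p/2\in Q$. Starting from $(m+1)(Wy-p/2)$, apply Lemma 5 with $k=m,m-1,\dots,1$. This produces $m$ block orders $\sigma_1,\dots,\sigma_m$ with midpoint vectors $z^1,\dots,z^m$. The remainder lies in $Q$ and is therefore nonnegative. So for every block $j$,
$$\sum_i(z^i_j+p_j/2)\le(m+1)Wy_j .$$

For an MSSC request $R$, let $B_j$ be the first block in greedy order that meets $R$. Then $R$ was a candidate when $B_j$ was chosen, so $y_j\le(1+\epsilon)f(|R|)\varphi(R)$. Also $\mathrm{cost}(\sigma_i,R)\le z_j^i+p_j/2$. Averaging over $i$ proves Part 2. ∎

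### B.2 Proof of Theorem 2

The *scale of $R$* is the power of two $c$ with $2\Phi_R(A)\le c<4\Phi_R(A)$. Setting aside the heavy items $L_c$ is the standard use of knapsack-cover inequalities [BGK10]. Here it also leaves a request whose size is bounded in terms of the width.

**Lemma 6.** *Let $R$ have requirement $K$, width $s$ and scale $c$. Then $a_{R\setminus M}(c)\ge(K-|M|)/2$ for every $M\subseteq R$. If $L_c$ does not cover $R$, then $|R\setminus L_c|<2s$.*

*Proof.* If $c\ge n$, then every $a_e(c)$ equals 1 and both claims are immediate. Otherwise, the terms of (2) are nonincreasing in $i$, so term $c$ is at most $\Phi_R(A)/(c+1)\le1/2$. This proves the first claim.

Put $R'=R\setminus L_c$ and $K'=K-|R\cap L_c|\ge1$. Then $|R'|/4>a_{R'}(c)\ge K'/2$. Hence $s=|R'|-K'+1>|R'|/2$. ∎

**Lemma 7.** *Let $c$ range over powers of two. Suppose $|Z_{c,j}|\le\beta c$ and $\sum_j1/h(j)\le\kappa$. If the sets are listed by increasing key $c\,h(j)$, then $Z_{c,j}$ lies within the first $2\beta\kappa\,c\,h(j)$ positions.*

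*Proof.* For each $j$, the sets with key at most $\tau$ have total size at most $2\beta\tau/h(j)$. Sum over $j$. ∎

**One run.** Fix $R$ of width $s$ and scale $c$. Let $\Gamma$ be the least $j$ for which $Z_{c,j}$ covers $R$. If $L_c$ covers $R$, then $\Gamma=1$.

Otherwise define $R'$ and $K'$ as above. While fewer than $K'$ distinct items of $R'$ have been drawn, its undrawn items have mass at least $K'/2-K'/4$. Each draw thus finds a new one with probability at least $K'/(4c)$. The expected number of draws needed is at most $4c$, so $8c$ draws suffice with probability at least $1/2$. In either case, $\Pr[\Gamma>j]\le2^{-j}$.

Lemma 7 applies with $\beta=12$ and $\kappa=3$, so the ranking of Step 3 costs at most $72c\,h(\Gamma)$. By Theorem 1 and Lemma 1, the deterministic ranking costs at most $2f_x(s)\Phi_R(A)\le(1+x)f(s)c$.

Put $g=xf(s)/s$. For $j\le s$, (1) gives $h(j)\le f(s)+gj$. For $j>s$, we have $(1+x)f(s)\le f(s)+gj$. Since also $h(j)\le j^2$, the output $\sigma$ satisfies
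$$\mathrm{cost}(\sigma,R)\le144\,c\,\big(f(s)+Y\big),\qquad Y=\min\{\Gamma^2,g\Gamma\}.\tag{5}$$

**Many runs.** We now use sampling and a union bound, in the manner of Newman [N91]. Let $C_1=\sum_{j\ge1}j^2e^{j/4}2^{-j}<\infty$. From $e^u\le1+ue^u$ we get
$$\mathbb E\,e^{Y/(4g)}\le1+\frac{\mathbb E[\Gamma^2e^{\Gamma/4}]}{4g}\le e^{C_1/(4g)}.$$
For $m$ independent runs, Markov's inequality gives
$$\Pr\Big[\sum_iY_i>C_1m+32\,gs\ln n\Big]\le n^{-8s}.$$

This event is impossible if $L_c$ covers $R$. Otherwise it depends on $R$ only through $(s,c,R')$, because $K'=|R'|-s+1$. There are at most $n^2$ scales, so by Lemma 6 there are at most $n^{4s}$ triples for each $s$. Since $\sum_{s\ge1}n^{-4s}<1$, with positive probability none of these events occurs.

Finally, $gs\ln n\le mf(s)$. By (5), every request then has average cost at most $576(33+C_1)f(s)\Phi_R(A)$. ∎

### B.3 Proof of Theorem 3

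**Thresholds from few bits.** We use the standard combination of a greedy code with bounded independence. Given $\delta\in(0,1/4]$, choose powers of two $q\in[8r^3/\delta,16r^3/\delta)$ and $\ell\in[q\log n,2q\log n)$.

Assign words in $\mathbb F_q^\ell$ to the items one at a time. For a uniformly random new word, the sum over earlier words of $2^{\#\text{agreements}}$ has expectation at most $n(1+1/q)^\ell\le2^{4\ell/q}$. Conditional expectations find a word meeting this bound in polynomial time. Any two words then agree in at most $4\ell/q$ coordinates. A random coordinate therefore gives a map $\psi:[n]\to\mathbb F_q$ that is injective on any fixed set of at most $2r$ items, except with probability $8r^2/q\le\delta/r$.

Identify $\mathbb F_q$ with $\{1/q,\dots,1\}$. Put $U(e)=P(\psi(e))$, where $P$ is a uniformly random polynomial of degree less than $k$. Given $\psi$, each $U(e)$ is uniform, and these thresholds are $k$-wise independent on any set where $\psi$ is injective. The map $\psi$ costs $\log\log n+O(\log q)$ bits, and each polynomial costs $k\log q$ bits.

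Below, fix a request $R$ with requirement $K$ and scale $c$, and write $\Phi=\Phi_R(A)$.

*Part 1.* Take $k=2$. For each scale $c'$ and each $3\le j\le\log n+3$, form the set $\{e:U(e)\le2^ja_e(c')\}$. List these sets by increasing key $4^jc'$. Call $\psi$ *good* if $L_c$ covers $R$ or $\psi$ is injective on $R\setminus L_c$. By Lemma 6, $\psi$ is bad with probability at most $\delta/r$. Condition on a good $\psi$.

The set indexed by $(c,j)$ contains $M=\{e\in R:2^ja_e(c)\ge1\}\supseteq R\cap L_c$. Suppose $K'=K-|M|\ge1$. By Lemma 6, the number of its items in $R\setminus M$ has mean at least
$$2^{j-1}K'-2r/q\ge2^{j-2}K'.$$
The variance is at most the mean, by pairwise independence. By Chebyshev's inequality, the set fails to cover $R$ with probability at most $2^{4-j}$.

The sets with key at most $\tau$ have expected total size at most $\sum_{j\ge3}2^j\cdot2\tau/4^j\le\tau$. Markov's inequality with $\tau=4^jc$ shows that the cost exceeds $8^jc$ with probability at most $17\cdot2^{-j}$. Outside the stated range of $j$, this bound is trivial.

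Take four such rankings, with independent polynomials and the same $\psi$. Interleave them with the output of Algorithm 1 for $f\equiv2r$ and $\epsilon=1$, and call the result $\sigma'$. Its cost is always at most $20r\Phi$. For good $\psi$, it exceeds $5\cdot8^jc$ with probability at most $17^4\,16^{-j}$. Integrating this tail gives an absolute constant $C_2$ with
$$\mathbb E\big(\mathrm{cost}(\sigma',R)-\lambda\Phi\big)_+\le C_2(\lambda^{-1/3}+\delta)\,\Phi\qquad\text{for }\lambda\ge1.\tag{6}$$
Taking $\lambda=1$ and $\delta=1/4$, Part 1 follows from Lemma 2.

*Part 2.* We use a continuous form of the harmonic kernel and its analysis from [BBFT21]. Define
$$z_e(\tau)=2\sum_jA_{ej}\Big(\ln\frac{\tau}{j-1/2}\Big)_+,\qquad\tau_e=\min\{\tau:z_e(\tau)\ge U(e)\}.$$
Let $\sigma''$ sort the items by $\tau_e$, and let $\tau_R=\min_{e\in R}\tau_e$. The function $y\mapsto(\ln(\tau/y))_+$ is convex and has integral $\tau$ over $(0,\infty)$. Hence
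$$\sum_e\Pr[\tau_e\le\tau]\le\sum_ez_e(\tau)\le2\tau.\tag{7}$$

The numbers $b_j=\min\{1,a_R(j)\}-\min\{1,a_R(j-1)\}$ form a distribution with mean $\Phi$, and $b_j\le\sum_{e\in R}A_{ej}$. By Jensen's inequality,
$$S(\tau):=\exp\Big(-\sum_{e\in R}z_e(\tau)\Big)\le\sum_jb_j\min\Big\{1,\frac{(j-1/2)^2}{\tau^2}\Big\}.$$
Thus $\int_0^\infty S\le2\Phi-1$.

By [EGLNV98], the probability that none of a collection of $k$-wise independent events occurs is within $2^{-\Omega(k)}$ of its value under full independence. For a suitable $k=O(\log(1/\delta))$, we obtain
$$\Pr[\tau_R\ge\tau]\le S(\tau)+3\delta .$$
The three errors come from a collision of $\psi$, from the grid (at most $r/q$), and from bounded independence. The same bound holds conditioned on $U(e)$ for any $e\notin R$. Indeed, $U(e)$ is independent of $\psi$, and if $\psi$ is injective on $R\cup\{e\}$, the thresholds in $R$ remain uniform and $(k-1)$-wise independent.

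Counting the items that precede $R$ and using (7), we get, for any $\Lambda\ge1$,
$$\mathbb E\big[\mathrm{cost}(\sigma'',R)\,\mathbf 1_{\tau_R\le\Lambda\Phi}\big]\le1+\sum_{e\notin R}\mathbb E\big[(S(\tau_e)+3\delta)\,\mathbf 1_{\tau_e\le\Lambda\Phi}\big]\le(4+6\delta\Lambda)\Phi .$$
Since $S$ is nonincreasing, we also have $\Pr[\tau_R>\Lambda\Phi]\le2/\Lambda+3\delta$.

Assume $1/\epsilon\ge2$ is an integer. Insert the next item of $\sigma'$ after every $1/\epsilon$ items of $\sigma''$. The resulting cost is at most both $(1+\epsilon)\,\mathrm{cost}(\sigma'',R)$ and $(2/\epsilon)\,\mathrm{cost}(\sigma',R)$. Use the first bound when $\tau_R\le\Lambda\Phi$ and the second otherwise. By (6), the expected cost divided by $\Phi$ is at most
$$(1+\epsilon)(4+6\delta\Lambda)+\frac2\epsilon\Big(\lambda\big(2/\Lambda+3\delta\big)+C_2\big(\lambda^{-1/3}+\delta\big)\Big).$$
For $\lambda=\epsilon^{-6}$, $\Lambda=\epsilon^{-8}$ and $\delta=\epsilon^9$, this is $4+O(\epsilon)$. Rescale $\epsilon$ and apply Lemma 2. ∎

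## C Omitted Proofs of Section 5

### C.1 Proof of Theorem 4

We use concentration of measure in the way familiar from Borsuk-type graph constructions. Fix $\delta\in(0,1)$ with $1/\delta$ an integer. Call $s$ points of $\mathbb Z_s^N$ *spread* if they take all $s$ values in at least $(1-\delta)N$ coordinates.

**Lemma 8.** *For fixed $s,\delta$ and large $N$, every $X\subseteq\mathbb Z_s^N$ of density at least $\exp(-\delta^2N/(2s^2))$ contains $s$ spread points.*

*Proof.* Let $\Delta$ be the Hamming distance from a uniform point to $X$. By McDiarmid's inequality, a deviation of $t$ from $\mathbb E\Delta$ in a given direction has probability at most $e^{-2t^2/N}$. The lower tail gives $\mathbb E\Delta\le\delta N/(2s)$. The upper tail then gives $\Pr[\Delta>\delta N/s]<1/s$ for large $N$.

So there is a point whose $s$ translates by multiples of $(1,\dots,1)$ all lie within distance $\delta N/s$ of $X$. Replace each translate by a nearest point of $X$. At most $\delta N$ coordinates are affected. ∎

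**The distribution.** Fix $\nu_1\ge\dots\ge\nu_r>\nu_{r+1}=0$ with $\sum_s\nu_s=1$, so that $\sum_ss(\nu_s-\nu_{s+1})=1$. Let $N=\lfloor\log n/(2\log(r+1))\rfloor$.

Form disjoint groups $V_1,\dots,V_r$, where $|V_s|$ is $s(\nu_s-\nu_{s+1})n$ rounded down to a multiple of $s^N$. At most $r\sqrt n$ items are left out. Label the items of $V_s$ by points of $\mathbb Z_s^N$, using every label equally often.

To sample from $\mu$, choose a uniform coordinate. For $s=r,r-1,\dots,1$, list in random order the $|V_s|/s$ items of $V_s$ whose labels are 0 in that coordinate. Place all other items last. Put $\theta_s=(\nu_s+\nu_{s+1})/2$. For large $n$, a request consisting of $s$ items of $V_s$ with spread labels has expected cost at most
$$\theta_sn+\tfrac12+\delta n\le(\theta_s+2\delta)n .$$

**The learner's rankings.** Suppose a learner with $m\le\gamma\log n$ seeds has $f$-regret, and take $\sigma_1,\dots,\sigma_m$ from Lemma 3. Partition each nonempty group into at most $\delta^{-m}$ cells, according to the vector $(\lceil\sigma_i(e)/(\delta n)\rceil)_{i\le m}$. The cells holding less than a $\delta^{m+1}$ fraction of their group contain at most $\delta n$ items in total.

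If $\gamma$ is small in terms of $\delta$ and $r$, then $\delta^{m+1}\ge\exp(-\delta^2N/(2r^2))$ for large $n$. By Lemma 8, every other cell contains a request $R$ with spread labels. Each item $e$ of that cell satisfies $\sigma_i(e)\le\mathrm{cost}(\sigma_i,R)+\delta n$ for all $i$. Therefore all but $2\delta n$ items lie in some $V_s$ and satisfy
$$\frac1m\sum_i\sigma_i(e)\le\big(f(s)\theta_s+3\delta f(r)\big)n.\tag{8}$$

*Part 1.* Let $m=1$ and $\nu_s=1/(\mathrm{Kr}(f)f(s))$. Then $f(s)\theta_s\le1/\mathrm{Kr}(f)$. Since positions are distinct, (8) forces
$$1-2\delta\le1/\mathrm{Kr}(f)+3\delta f(r).$$
This fails for small $\delta$ when $\mathrm{Kr}(f)>1$.

*Part 2.* Let $\nu_s=1/(W(f)d_s)$. The average positions of all items sum to at least $n^2/2$. By (8) and (4),
$$\frac12\le\frac12\sum_ssf(s)(\nu_s^2-\nu_{s+1}^2)+5\delta f(r)=\frac1{2W(f)}+5\delta f(r).$$
This fails for small $\delta$ when $W(f)>1$. ∎

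### C.2 Proof of Theorem 5

The following lemma adapts the random-subset argument for disperser lower bounds [RT00].

**Lemma 9.** *Let $|V|=sc$ with $c\ge4$, and let $0<\beta\le1/4$. Suppose every $s$-subset of $V$ is disjoint from at most $\beta m$ of the sets $P_1,\dots,P_m\subseteq V$. Then their average density $p$ satisfies*
$$p\ge\frac1{12}\min\Big\{1,\frac{\ln(c/2)}{\beta m}\Big\}.$$

*Proof.* Assume $p\le1/12$. At least half of the items lie in at most $2pm$ sets each. Choose $k=\lfloor\beta m\rfloor+1$ distinct indices at random. Since $m-k+1\ge3m/4$, each such item avoids all the chosen sets with probability at least $(1-8p/3)^k\ge e^{-6pk}$.

For every choice, fewer than $s$ items avoid them all, because $k>\beta m$. Hence $(sc/2)e^{-6pk}<s$, that is, $p>\ln(c/2)/(6k)$. If $\beta m<1$, then $k=1$ and $p>1/12$, a contradiction. Otherwise $k\le2\beta m$, and the bound follows. ∎

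Since $\mathrm{Kr}(f_x)\le n$, we may assume that $n$ is large in terms of $\eta$.

**Grouping the Kraft sum.** Let $\lambda$ range over the powers of two with $f_x(1)\le\lambda<2r$. Let $J_\lambda$ be the largest $j$ with $f_x(j)\le\lambda$. The indices with $f_x(j)>r$ contribute at most 1 to the Kraft sum. Rounding the other values up to powers of two gives
$$\mathrm{Kr}(f_x)\le1+2\sum_\lambda J_\lambda/\lambda.\tag{9}$$
Let $s_\lambda$ attain the minimum that defines $f_x(J_\lambda)$. Then
$$f(s_\lambda)\le\lambda,\qquad\frac{J_\lambda}{s_\lambda}\le\min\Big\{1,\frac{\lambda}{xf(s_\lambda)}\Big\}.\tag{10}$$

Let $q$ be the largest power of two with $2rq^2\le n$. Then $q>n^{\eta/2}/3$, so for large $n$ we have $q\ge4$ and $\ln(q/2)\ge(\eta/4)\log n$. The values of $\lambda$ fall into $O(1/\eta)$ windows $[q^i,q^{i+1})$. It suffices to bound the contribution of one window to (9).

**The distribution.** For the window $[q^i,q^{i+1})$, put $t=q^{i+2}$ and $c_\lambda=t/\lambda$. The numbers $c_\lambda$ are distinct powers of two in $(q,q^2]$. Choose disjoint groups $V_\lambda$ of sizes $s_\lambda c_\lambda$. They fit because their total size is at most $2rq^2\le n$.

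For $j\ge1$, let $Z_{c_\lambda,j}$ consist of $c_\lambda$ independent uniform draws from $V_\lambda$. Let $\mu$ list these sets by increasing $c_\lambda j^2$, with unlisted items last.

Each such set misses a given $s_\lambda$-subset $R\subseteq V_\lambda$ with probability $(1-1/c_\lambda)^{c_\lambda}\le1/2$. So the first index $\Gamma$ that hits $R$ has $\mathbb E\,\Gamma^2\le6$. By Lemma 7 with $\beta=1$ and $\kappa=2$, the expected cost of $R$ under $\mu$ is at most $24c_\lambda$.

**Competition for one prefix.** Take $\sigma_1,\dots,\sigma_m$ from Lemma 3. By Markov's inequality, each such $R$ is absent from the first $96t$ positions in at most a fraction
$$\beta=\frac{24f(s_\lambda)c_\lambda}{96t}=\frac{f(s_\lambda)}{4\lambda}\le\frac14$$
of these rankings. Moreover,
$$\frac{\ln(c_\lambda/2)}{\beta m}\ge\frac{\eta\lambda}{xf(s_\lambda)} .$$
By Lemma 9 and (10), the first $96t$ positions contain on average at least
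$$\frac{\eta}{12}\cdot\frac{J_\lambda}{s_\lambda}\cdot|V_\lambda|=\frac{\eta t}{12}\cdot\frac{J_\lambda}{\lambda}$$
items of $V_\lambda$.

The groups are disjoint, so the sum of $J_\lambda/\lambda$ over the window is at most $1152/\eta$. Summing over the $O(1/\eta)$ windows and applying (9) completes the proof. ∎
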